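# Critical Branching in Tree Tensor Network Reservoirs: An Exact Phase Boundary at Every Bond Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much a random tree tensor network reservoir must branch before neurons far from the root can change the direction of its feedback vector, and not only rescale it. We consider independent real or complex tensors with a rotation-invariant input leg, and reservoir states chosen independently of the tensors. We prove that the influence of any set of neurons on the direction is dominated by percolation on the tree, with an explicit parameter $p$. The resulting threshold is exact: on every infinite binary tree, distant influence vanishes if the branching number is below $1/p$ and persists if it is above $1/p$. The entanglement between the root and the distant leaves has the same threshold. For real Gaussian tensors of bond dimension $\chi\ge2$,

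$$1/p=\Gamma\big(\tfrac{\chi-1}{2}\big)\,\Gamma\big(\tfrac\chi2\big)\Big/\Gamma\big(\tfrac{2\chi-1}{4}\big)^2 .$$

For balanced Gaussian trees with weighted bonds, we also prove that the mean entropy of intervals of leaves is bounded if $p\le1/2$, including the critical point. If $p>1/2$, it grows logarithmically on average over initial intervals.

## 1. Introduction

Reservoir computing drives a fixed random dynamical system with an input signal and trains only a linear readout [1]. Tensor networks give a natural family of such systems. Sato et al. used a matrix product state (MPS) [2]. Sasaki, Chen and Sogabe [3] replaced the chain by a balanced tree tensor network (TTN), and studied its stability through the variances of the output and of the Jacobian. They suggested that the hierarchical topology matters, and asked about links with the entanglement transition of random TTNs.

Those variances cannot detect the topology. With the normalization of [3], they are the same for all binary trees with a given number of leaves, including the chain (Section 2.1). We therefore ask what the shape of the tree does control. The answer is the *direction* of the feedback vector, which undergoes a sharp transition as the tree is deformed from a chain into a balanced tree.

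The closest earlier work concerns entanglement. Lopez-Piqueres, Ware and Vasseur [4] studied Gaussian trees by numerical simulation and a modified replica model, and found a transition from an area law to a logarithmic law. Nahum, Roy, Skinner and Ruhman [5] located a root–leaf entanglement transition at bond dimension two. They linearized a scalar recursion and mapped it to a directed polymer on a tree [6]. Feng, Skinner and Nahum [7] extended that method to Born-rule measurements, and Clifford trees are treated in [8].

Linearization determines when the unentangled state is locally stable. It does not exclude a second, strongly entangled fixed point. For $\chi>2$ there is the further difficulty that the recursion acts on a whole spectrum. We handle both with a measure of mixedness that is subadditive under tensor products and contracts at the critical rate under a random tensor.

Our main contributions are as follows:

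- **Percolation bound:** a comparison with percolation on every finite tree, with constants independent of the bond dimension.
- **Exact phase boundary:** one critical branching number for both directional sensitivity and root–leaf entanglement, for every $\chi\ge2$.
- **Area law and logarithmic law:** an exact criterion for balanced Gaussian trees with weighted bonds, the family considered in [4].

The persistence half of the phase boundary uses the method of Lyons and Pemantle [9]. The form of the results is modelled on classical broadcasting on trees [10] and on information-percolation bounds [11].

Section 2 defines the model and the observables. Section 3 states the theorems, Section 4 discusses them, and Section 5 concludes. The appendices contain the proofs.

## 2. Methods

### 2.1 Tree tensor network reservoirs of arbitrary shape

Let $\mathbb F=\mathbb R$ or $\mathbb C$, and put

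$$r=\tfrac14\quad(\mathbb F=\mathbb R),\qquad r=\tfrac12\quad(\mathbb F=\mathbb C).$$

The reservoir of [3] is real. In the real case, "unitary" means orthogonal. A standard Gaussian $z\in\mathbb F$ has $\mathbb E|z|^2=1$.

Consider a finite tree with root $o$, in which each vertex $v$ is a leaf or has two children $v',v''$. Write $|v|$ for the depth of $v$. Each of the $N$ leaves carries a neuron $x_j\in[0,1]$. Define

$$g_j(x)=\phi(x_j)=\big(\cos\tfrac{\pi x_j}{2},\ \sin\tfrac{\pi x_j}{2}\big)^{\mathsf T},\qquad g_v(x)=G_v\big(g_{v'}(x)\otimes g_{v''}(x)\big)\in\mathbb F^\chi .$$

The feedback vector is $g=g_o$. The reservoir update is $x(t+1)=f\big(g(x(t))+W_{\rm in}u(t)\big)$, with $f$ the sigmoid.

We assume throughout that $\chi\ge2$ and that the $G_v$ are independent copies of a random $\chi\times\chi^2$ matrix $G$ with the following property.

> **(H)** The law of $G$ is invariant under $G\mapsto GU$ for every unitary $U$. Its first two columns $c_1,c_2$ are almost surely linearly independent.

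At a vertex with a leaf child, only the first $2\chi$ or $4$ columns are used. Condition (H) holds for a standard Gaussian matrix $\hat G$, for Haar-random co-isometries, and for the *weighted Gaussian* ensemble $G=\Lambda\hat G$, where $\Lambda$ is a fixed positive diagonal matrix.

Our observables are unchanged when a tensor is multiplied by a scalar, so the scale $\sigma_T$ of [3] plays no role. In the reservoir, the Gaussian root tensor has $N$ rows instead of $\chi$. This multiplies the bounds of Theorem 1 by at most $1/p$ and leaves Theorem 2 unchanged (Appendix C.3).

With the Gaussian normalization of [3], induction over the vertices gives

$$\mathbb E\,g(x)g(x')^{\mathsf T}=\sigma_T^{2(N-1)}\,2^{-N}\prod_j\cos\tfrac{\pi(x_j-x_j')}{2}\;I$$

for every shape. The variances of the output and of the Jacobian follow from this formula, so they do not depend on the shape.

### 2.2 Observables

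Let $B$ be a set of leaves, and clamp the other neurons at arbitrary values. All states are chosen independently of the tensors.

The first observable is the angle $\theta\in[0,\pi/2]$ between the lines spanned by $g(x)$ and $g(x')$, where $x$ and $x'$ agree outside $B$. If $\theta$ is small, the change made in $B$ acts essentially as a scalar gain on the feedback.

The second observable is

$$\epsilon=\epsilon(\rho_o),\qquad \epsilon(\rho)=1-\frac{\lambda_{\max}(\rho)}{\operatorname{tr}\rho},\qquad \rho_v=\sum_{x_B\in\{0,1\}^B}g_v(x)g_v(x)^* .$$

This is the fraction of the feedback energy outside its leading principal component. Since $\phi(0),\phi(1)$ is an orthonormal basis, $\rho_o$ is also proportional to the reduced density matrix of the root when the legs in $B$ are left open. Thus $\epsilon$ measures the entanglement between the root and $B$. Up to scalar factors,

$$\rho_v=G_v(\rho_{v'}\otimes\rho_{v''})G_v^*,\tag{1}$$

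with $\rho_j=I_2$ for $j\in B$ and $\rho_j$ of rank one at the other leaves.

### 2.3 Theoretical quantities

Write $|a\wedge b|^2=|a|^2|b|^2-|\langle a,b\rangle|^2$. Define

$$W=\frac{|c_1\wedge c_2|^2}{|c_1|^4},\qquad p=\mathbb E\,W^r .\tag{2}$$

Appendix A shows that $0<p<1$. Declare each internal vertex *open* independently with probability $p$. Let $\mathcal P(B)$ be the probability that some leaf of $B$ has only open ancestors.

The branching number of an infinite tree $\mathcal T$ is [12]

$$\operatorname{br}(\mathcal T)=\sup\Big\{\lambda\ge1:\ \inf_\Pi\sum_{v\in\Pi}\lambda^{-|v|}>0\Big\},$$

where $\Pi$ ranges over the vertex sets that meet every infinite ray from the root. The MPS has branching number $1$, and the balanced tree has branching number $2$.

## 3. Results

### 3.1 Comparison with percolation

**Theorem 1.** *Assume (H). For every finite tree and every set $B$ of leaves,*

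$$\mathbb E\,(\sin\theta)^{2r}\le\mathcal P(B),\qquad \mathbb E\,\epsilon^{\,r}\le100\,\mathcal P(B).$$

No smallness assumption is made. The two states may be far apart, and the open legs are maximally mixed.

### 3.2 The critical branching number

Let $\mathcal T$ be an infinite tree in which every vertex has zero or two children. Truncate it at depth $n\ge1$, and let $B_n$ be the set of vertices at that depth. Fix $\eta>0$. For each $n$, take two states that agree outside $B_n$ and differ by at least $\eta$ at every leaf of $B_n$. Let $\theta_n$ and $\epsilon_n$ be the resulting observables.

**Theorem 2.** *Assume (H).*

*(a) If $\operatorname{br}(\mathcal T)<1/p$, then $\theta_n\to0$ and $\epsilon_n\to0$ in probability. The same holds at $\operatorname{br}(\mathcal T)=1/p$ if percolation with parameter $p$ almost surely has no infinite open ray.*

*(b) If $\operatorname{br}(\mathcal T)>1/p$, then*

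$$\lim_{t\downarrow0}\ \sup_n\mathbb P(\theta_n<t)=0,\qquad\lim_{t\downarrow0}\ \sup_n\mathbb P(\epsilon_n<t)=0 .$$

For unweighted Gaussian tensors, the critical branching number $b_c=1/p$ is

$$b_c^{\mathbb R}=\frac{\Gamma(\frac{\chi-1}2)\,\Gamma(\frac\chi2)}{\Gamma(\frac{2\chi-1}4)^2},\qquad b_c^{\mathbb C}=\frac{\Gamma(\chi-1)\,\Gamma(\chi)}{\Gamma(\chi-\frac12)^2}.\tag{3}$$

| $\chi$ | 2 | 3 | 4 | large $\chi$ |
|---|---|---|---|---|
| real | 1.1803 | 1.0787 | 1.0492 | $1+\frac1{8\chi}+O(\chi^{-2})$ |
| complex | $4/\pi$ | 1.1318 | 1.0865 | $1+\frac1{4\chi}+O(\chi^{-2})$ |

### 3.3 Entanglement among the leaves

Take the balanced tree with leaves $0,\dots,2^n-1$. The first component of the feedback is the contraction of $\bigotimes_j\phi(x_j)$ with a tensor $\Psi\in(\mathbb F^2)^{\otimes2^n}$. Let $S(A)$ be the von Neumann entropy of a set $A$ of leaves in the normalized state $\Psi$. Let $\nu(\ell)$ count the occurrences of the pattern $01$ in the $n$-digit binary expansion of $\ell$.

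**Theorem 3.** *Let $G=\Lambda\hat G$ be weighted Gaussian. The constants below depend only on $\chi$, $\Lambda$ and $\mathbb F$.*

*(a) If $p\le1/2$, then $\mathbb E\,S(A)\le C$ for every $n$ and every interval $A$.*

*(b) If $p>1/2$, there is $c>0$ such that, for every $n$ and $1\le\ell<2^n$,*

$$c\,\nu(\ell)\le\mathbb E\,S(\{0,\dots,\ell-1\})\le(1+\log_2\ell)\log\chi .$$

The average of $\nu(\ell)$ over $\ell<2^k$, with $k\le n$, is at least $(k-1)/4$. Part (b) therefore gives logarithmic growth on average.

For $\chi=2$ and $\Lambda=\operatorname{diag}(1,\gamma)$ with $0<\gamma<1$,

$$p^{\mathbb R}(\gamma)=\frac{\Gamma(3/4)^2}{\sqrt\pi}\,\frac{\sqrt\gamma}{\operatorname{AGM}(1,\gamma)},\qquad p^{\mathbb C}(\gamma)=\frac\pi2\,\frac{\gamma\log(1/\gamma)}{1-\gamma^2},\tag{4}$$

where AGM is the arithmetic–geometric mean. Both functions increase with $\gamma$. They equal $1/2$ at $\gamma_c\approx0.041$ and $\gamma_c\approx0.179$, respectively.

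## 4. Discussion

### 4.1 Chains and trees

The values in (3) decrease with $\chi$ and lie strictly between $1$ and $2$. At every bond dimension, the Gaussian MPS and the Gaussian balanced tree are therefore in different phases. In the chain, $\mathcal P(B)\le p^n$ for any set $B$ of neurons at depth at least $n$. The direction of the feedback is then set by the $O(\chi)$ neurons nearest to the root.

One can interpolate by letting the backbone split at every $m$-th level and attaching one neuron at each of the other levels. This tree has branching number $2^{1/m}$. For real Gaussian tensors with $\chi=2$, distant neurons keep their influence for $m\le4$ and lose it for $m\ge5$. For large $\chi$, the critical spacing is asymptotic to $8\chi\log2$.

### 4.2 Relation to entanglement transitions

Theorem 2 gives a precise link of the kind asked about in [3]. The entanglement transition coincides with the transition in directional sensitivity. It is unrelated to the value of $\sigma_T$, which cancels when the state is normalized.

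Theorem 3 also settles a disagreement for the weighted Gaussian model. Reference [4] predicted $S\sim\log\log\ell$ at criticality. Reference [5] argued, nonrigorously and at bond dimension two, for an area law there. The area law is correct at every bond dimension.

The simulations in [4] used $\Lambda=\operatorname{diag}(1,\gamma,\gamma^2)$ and up to 256 leaves, and placed the transition in $[0.4,0.6]$. For real entries, Appendix E shows that $p>1/2$ already at $\gamma=0.1$. The logarithmic phase thus extends well below that finite-size estimate.

### 4.3 Scope

The angle estimates concern states chosen independently of the tensors. They do not control an entire trajectory, whose later states depend on the tensors, and they do not predict task performance. Theorem 2 also leaves open those trees with branching number exactly $1/p$ on which critical percolation survives.

## 5. Conclusion

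For rotation-invariant random tensors, the shape of a tensor network reservoir determines whether distant neurons can turn its feedback vector. The boundary is $p\operatorname{br}(\mathcal T)=1$, with $p$ computed from two columns of one tensor. The same boundary governs root–leaf entanglement and, on balanced weighted Gaussian trees, the change from an area law to a logarithmic law. A natural next step is to extend the angle estimates to the states visited by the driven reservoir.

## Appendix A. The action of one tensor

**Lemma A.** *Assume (H).*

*(i) For fixed vectors $a\ne0$ and $b$,*

$$\frac{|Ga\wedge Gb|^2}{|Ga|^4}\ \overset{d}{=}\ W\,\frac{|a\wedge b|^2}{|a|^4}.$$

*(ii) We have $0<p<1$. Under the tilted law $d\tilde{\mathbb P}=p^{-1}W^r\,d\mathbb P$, the variable $\log W$ has mean zero and finite positive variance.*

*Proof.* (i) By invariance, we may take $a=|a|e_1$ and $b\in\operatorname{span}(e_1,e_2)$. The identity is then immediate.

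(ii) Let $\Sigma$ be the Gram matrix of $c_1,c_2$, rescaled to have determinant one. Then $W=\Sigma_{11}^{-2}$. The law of $\Sigma$ is invariant under unitary conjugation, so

$$\mathbb E W^s=\mathbb E\int(u^*\Sigma u)^{-2s}\,du,$$

where $du$ is uniform on the unit sphere of $\mathbb F^2$. The map $u\mapsto w=\Sigma^{1/2}u/|\Sigma^{1/2}u|$ has Jacobian $(u^*\Sigma u)^{-4r}$, and $w^*\Sigma^{-1}w=(u^*\Sigma u)^{-1}$. Since $\Sigma^{-1}$ is unitarily conjugate to $\Sigma$, this change of variables gives

$$\mathbb E W^s=\mathbb E W^{2r-s}.\tag{5}$$

This is the classical symmetry of spherical functions [13]. In particular, $\mathbb E W^{2r}=1$.

If $W$ were constant, it would equal $1$. By invariance and continuity, almost every $G$ would then satisfy $|Ga\wedge Gb|=|Ga|^2$ for all orthonormal pairs $a,b$. This fails for $b\in\ker G$ and $a\perp\ker G$. Hence $W$ is not constant, and $p<1$ by Jensen's inequality. Finally, (5) says that $\tilde{\mathbb E}W^t=\tilde{\mathbb E}W^{-t}<\infty$ for $|t|\le r$, which gives the last claim. ∎

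## Appendix B. A subadditive measure of mixedness

Let $\rho\ne0$ be positive semidefinite. A *probe* for $\rho$ is a random vector $a$, almost surely nonzero, with $\mathbb E\,aa^*\le\rho$. Let $b$ be an independent centred Gaussian vector with covariance $\rho$, and let $b_\perp$ be its component orthogonal to $a$. Define

$$\mathcal C(a)=\mathbb E\left(\frac{|a\wedge b|^2}{|a|^4}\right)^{r}=\mathbb E\left(\frac{|b_\perp|^2}{|a|^2}\right)^{r},\qquad\Theta(\rho)=\inf_a\mathcal C(a).$$

The function $\Theta$ is invariant under scaling and unitary conjugation. For invertible $M$, the probe $Ma$ gives $\Theta(M\rho M^*)\le(\|M\|\|M^{-1}\|)^{4r}\Theta(\rho)$. So $\Theta$ is continuous on the matrices of each fixed rank, and hence measurable.

For $\operatorname{tr}\rho=1$, let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues, with eigenvectors $e_i$. Put

$$\epsilon=1-\lambda_1,\qquad X=\sum_{i\ge2}\lambda_i|z_i|^2,\qquad\mu=\mathbb E X^r,\qquad\kappa=\mathbb E|z|^{2r},$$

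where the $z_i$ are independent standard Gaussians.

**Lemma B1.** *We have $\mathbb E\,\Theta(G\rho G^*)\le p\,\Theta(\rho)$ and*

$$\kappa\epsilon^r\le\mu\le\Theta(\rho)\le\min\{1,\ \mu(1-\epsilon)^{-r}\}.\tag{6}$$

*Proof.* Let $a$ be a probe for $\rho$, independent of $G$. For almost every $G$, the vector $Ga$ is a probe for $G\rho G^*$, and $Gb$ has covariance $G\rho G^*$. By Lemma A(i), the mean cost of this probe is $p\,\mathcal C(a)$. This proves the first claim.

If $\epsilon>0$, then $X$ is a convex combination of the variables $\epsilon|z_i|^2$. Concavity gives $\mu\ge\kappa\epsilon^r$.

Given $a$, the variable $|b_\perp|^2$ is a Gaussian quadratic form. Its coefficients are the eigenvalues of the compression of $\rho$ to $a^\perp$. By Cauchy interlacing, these dominate $\lambda_2,\lambda_3,\dots$. Thus

$$|b_\perp|^2\text{ stochastically dominates }X\text{ given }a,\qquad\mathcal C(a)\ge\mu\,\mathbb E|a|^{-2r}.\tag{7}$$

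Since $\mathbb E|a|^2\le1$, Jensen's inequality gives $\mathcal C(a)\ge\mu$.

The probe $\sqrt{\lambda_1}\,e_1$ has cost $\mu(1-\epsilon)^{-r}$. The probe $\sum_i\pm\sqrt{\lambda_i}\,e_i$, with independent fair signs, has norm one. Its cost is at most $(\mathbb E|b|^2)^r=1$. ∎

**Lemma B2.** *For all nonzero positive semidefinite $\rho,\rho'$ of any dimensions,*

$$\Theta(\rho\otimes\rho')\le\Theta(\rho)+\Theta(\rho')-\tfrac1{80}\,\Theta(\rho)\Theta(\rho').$$

*Proof.* We use $q=1/r$, $K=(5/3)^r-(2/3)^r\kappa$, and the following constants.

| | $\kappa$ | $k$ | $K$ | $(1+k^{-q})^r$ |
|---|---|---|---|---|
| real | $2^{1/4}\Gamma(\frac34)/\sqrt\pi=0.8221\ldots$ | $4/5$ | $<0.394$ | $<1.363$ |
| complex | $\sqrt\pi/2=0.8862\ldots$ | $7/8$ | $<0.568$ | $<1.519$ |

In both cases,

$$k\le\tfrac{79}{80}\kappa,\qquad K(1+k^{-q})^r<k,\qquad(2k)^{-q}<\tfrac13,\qquad2+k^{-q}\le2^q.\tag{8}$$

Normalize both traces to one. By symmetry, assume $\epsilon'=\epsilon(\rho')\le\epsilon=\epsilon(\rho)$. Put $\Theta=\Theta(\rho)$ and $v=(\epsilon')^r$. It suffices to show

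$$\Theta(\rho\otimes\rho')\le\Theta+kv,\tag{9}$$

because (6) and (8) give $kv\le\frac{79}{80}\Theta(\rho')$, and $\Theta\le1$.

If $\Theta+kv\ge1$, then (9) follows from (6). Assume therefore that $\Theta+kv<1$. Since $\Theta\ge\kappa\epsilon^r\ge kv$, we have $v<1/(2k)$, and so $\epsilon'<1/3$.

*Step 1: a product probe.* Let $\lambda_j',e_j'$ be the eigenvalues and eigenvectors of $\rho'$. If $a$ is a probe for $\rho$, then $\tilde a=\sqrt{\lambda_1'}\,a\otimes e_1'$ is a probe for $\rho\otimes\rho'$. The associated Gaussian vector is $\tilde b=\sum_j\sqrt{\lambda_j'}\,b_j\otimes e_j'$, where the $b_j$ are independent copies of $b$. Hence

$$\frac{|\tilde b_\perp|^2}{|\tilde a|^2}=\frac{|b_{1\perp}|^2+\sum_{j\ge2}(\lambda_j'/\lambda_1')|b_j|^2}{|a|^2}.$$

If $\epsilon'=0$, this proves (9). Otherwise the sum has mean $y=\epsilon'/(1-\epsilon')>0$. Jensen's inequality in the $b_j$ with $j\ge2$ gives

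$$\mathcal C(\tilde a)\le\mathcal C(a)+\mathbb E\big[D(|b_\perp|^2)\,|a|^{-2r}\big],\qquad D(u)=(u+y)^r-u^r .$$

The function $D$ is decreasing and convex. Using (7), then convexity, then $\epsilon\ge\epsilon'\ge\frac23y$, we get

$$\mathbb E\big[D(|b_\perp|^2)\mid a\big]\le\mathbb E D(X)\le\mathbb E D(\epsilon|z|^2)\le\mathbb E D(\tfrac23y|z|^2)\le Ky^r .$$

The last step is Jensen's inequality applied to the first term of $D$. By (7), $\mathbb E|a|^{-2r}\le\mathcal C(a)/\mu$. Taking the infimum over $a$ gives

$$\Theta(\rho\otimes\rho')\le\Theta+Kv\Big(\frac{w}{1-v^q}\Big)^r,\qquad w=(\Theta/\mu)^q.\tag{10}$$

*Step 2: the prefactor.* By (6), $w(1-\epsilon)\le1$ and $w\epsilon\le(\Theta/\kappa)^q\le(1/k-v)^q$. Adding these gives $w\le1+(1/k-v)^q$.

For $0\le v\le1/(2k)$ we have

$$(1/k-v)^q+(1+k^{-q})v^q\le k^{-q}.$$

Indeed, the left side is convex in $v$, equality holds at $v=0$, and the inequality at $v=1/(2k)$ is the last one in (8). It follows that $w\le(1+k^{-q})(1-v^q)$. Substituting in (10) and using (8) proves (9). ∎

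## Appendix C. Proofs of Theorems 1 and 2

### C.1 The percolation bound

Write $s\oplus t=s+t-st$, which is increasing in each argument on $[0,1]^2$. The percolation probabilities of the subtrees satisfy

$$\mathcal P_v=p\,(\mathcal P_{v'}\oplus\mathcal P_{v''}),$$

with value $1$ on $B$ and $0$ at the other leaves.

Put $m_v=\frac1{80}\mathbb E\,\Theta(\rho_v)$. Equation (1), independence and Lemmas B1 and B2 give $m_v\le p\,(m_{v'}\oplus m_{v''})$. At the leaves $m_j\le\mathcal P_j$, by (6). Induction gives

$$\mathbb E\,\Theta(\rho_v)\le80\,\mathcal P_v.\tag{11}$$

Since $80/\kappa<100$, the bound on $\epsilon$ follows from (6).

For the angle, let $a,b$ be unit vectors. Then

$$\sin^2\angle(Ga,Gb)=\Big(\frac{|Ga\wedge Gb|^2}{|Ga|^4}\cdot\frac{|Ga\wedge Gb|^2}{|Gb|^4}\Big)^{1/2}.$$

Cauchy–Schwarz and Lemma A(i) give $\mathbb E\sin^{2r}\angle(Ga,Gb)\le p\sin^{2r}\angle(a,b)$.

Under a tensor product, cosines multiply, so squared sines combine by $\oplus$. The identity

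$$(s\oplus t)^2-s^2\oplus t^2=2st(1-s)(1-t)$$

shows that $\sqrt{s\oplus t}\le\sqrt s\oplus\sqrt t$. Applying this once or twice gives $(s\oplus t)^r\le s^r\oplus t^r$. Hence $\mathbb E\sin^{2r}\theta_v$ satisfies the same recursive inequality as $m_v$. This proves Theorem 1.

By König's lemma, $\mathcal P(B_n)$ decreases to the probability of an infinite open ray from the root. This probability is at most $\inf_\Pi\sum_{v\in\Pi}p^{|v|}$, which vanishes if $1/p>\operatorname{br}(\mathcal T)$. Theorem 2(a) follows. ∎

### C.2 Persistence above the threshold

Let $Y_v$ denote either $\lambda_2(\rho_v)/\lambda_1(\rho_v)$ or $\sin^2\theta_v$. In the first case $\epsilon\ge Y_o/2$. In both cases, the corresponding quantity $Y$ for the tensor-product input at $v$ satisfies $Y\ge\max(Y_{v'},Y_{v''})$.

*Step 1: a scalar lower bound.* Rotate the input at $v$, by a unitary depending only on the tensors below $v$, into a normal form. Up to scalars, this is either a decreasing diagonal matrix $\operatorname{diag}(1,Y,\dots)$ or the pair $e_1$, $\sqrt{1-Y}\,e_1+\sqrt Y\,e_2$. Reveal the tensors from the leaves upward. By (H), the rotated tensors are again independent copies of $G$.

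For the rotated tensor at $v$, we claim that

$$Y_v\ge\frac{Y\,|c_1\wedge c_2|^2}{\min\{\|G\|^2,\ |c_1|^2+\sqrt Y\,\|G\|^2\}^2}.\tag{12}$$

In the matrix case, the output dominates $c_1c_1^*+Yc_2c_2^*$. The product of its two largest eigenvalues is therefore at least the numerator. Its largest eigenvalue is at most the displayed minimum. In the angle case, $Y_v$ equals the numerator divided by $|c_1|^2\,|\sqrt{1-Y}\,c_1+\sqrt Y\,c_2|^2$, which is at most the denominator. This proves (12).

For $0<\delta<1$, put

$$V_v=\frac{|c_1\wedge c_2|^2}{(|c_1|^2+\delta\|G\|^2)^2}.$$

Treating $Y\le\delta^2$ and $Y>\delta^2$ separately in (12) gives $Y_v\ge V_v\min(Y,\delta^4)$. The $V_v$ are independent, identically distributed and positive. They increase to copies of $W$ as $\delta\downarrow0$.

Take $\delta^4\le\sin^2(\pi\eta/2)$, so that $Y_j\ge\delta^4$ on $B_n$. Along any path $o=v_0,\dots,v_n\in B_n$,

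$$Y_o\ge\delta^4\min_{1\le i\le n}V_{v_0}\cdots V_{v_{i-1}}.\tag{13}$$

*Step 2: a ray with products bounded below.* Place independent copies of $V$ on all internal vertices of $\mathcal T$. We show that, for small $\delta$, almost surely some infinite ray has all its initial products bounded away from zero. By (13), $Y_o$ then stochastically dominates a positive random variable that does not depend on $n$, which proves Theorem 2(b). The argument follows [9].

Fix $1/p<\lambda<\operatorname{br}(\mathcal T)$. Changing to the tilted law gives

$$\mathbb P(W_1\cdots W_m>1)\ge p^me^{-r\sqrt m}\;\tilde{\mathbb P}\Big(0<\sum_{i\le m}\log W_i<\sqrt m\Big).$$

By Lemma A(ii) and the central limit theorem, the last factor has a positive limit. Fix $m$ so that the left side exceeds $\lambda^{-m}$. For sufficiently small $\delta$ and $\zeta\in(0,1)$, we then have

$$Q=\mathbb P\big(V_1\cdots V_m>1,\ \min_iV_i\ge\zeta\big)>\lambda^{-m}.$$

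Divide each path from the root into blocks of $m$ consecutive vertices. Call a block *good* if its variables satisfy this event.

By the max-flow min-cut theorem [12], there is a unit flow $F$ from the root to infinity with $F(v)\le C\lambda^{-|v|}$. Set

$$Z_j=Q^{-j}\sum_{|v|=jm}F(v)\,\mathbf 1\{\text{the }j\text{ blocks above }v\text{ are good}\}.$$

Then $\mathbb E Z_j=1$. Suppose two paths have their last common vertex at a depth in $[im,(i+1)m)$. The probability that both consist of good blocks is at most $Q^{2j-i-1}$. Therefore

$$\mathbb E Z_j^2\le\sum_{i\ge0}Q^{-i-1}\sum_{|u|=im}F(u)^2\le\frac CQ\sum_{i\ge0}(Q\lambda^m)^{-i}<\infty .$$

So $\mathbb P(Z_j>0)$ is bounded below uniformly in $j$. By König's lemma, with positive probability some infinite ray consists of good blocks. Its initial products are all at least $\zeta^m$.

The existence of a ray with initial products bounded away from zero is unaffected by changing finitely many of the positive $V_v$. By Kolmogorov's zero–one law, it has probability one. ∎

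### C.3 A root with $N$ outputs

Suppose the root tensor is Gaussian with $N\ge2$ rows. Equation (5) still applies, so its contraction factor is at most $1$. The bounds of Theorem 1 thus lose at most a factor $1/p$.

By (12), $Y_o\ge\max(Y_{o'},Y_{o''})\,|c_1\wedge c_2|^2/\|G_o\|^4$. The last ratio is positive, and it tends to $1$ in probability as $N\to\infty$, because the number of columns is bounded. One of the two subtrees of the root has the same branching number as $\mathcal T$. Hence Theorem 2 is unchanged.

## Appendix D. Proof of Theorem 3

All leaves are now open. Cutting the bond above $v$ gives $\Psi=\sum_\alpha\Psi_v^\alpha\otimes\Phi_v^\alpha$, where $\Psi_v^\alpha$ lives on the leaves below $v$. The Gram matrix of the $\Psi_v^\alpha$ is $\rho_v$. Let $\tau_v$ be the Gram matrix of the $\Phi_v^\alpha$, with the same index convention.

The matrices $\rho_v$ and $\tau_v$ are independent. The Schmidt spectrum across the cut is the normalized spectrum of $\bar\rho_v^{1/2}\tau_v\bar\rho_v^{1/2}$.

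Let $v$ be an internal vertex with parent $w$ and sibling $s$. Then

$$\tau_v=\hat G'\,(\rho_s\otimes\Lambda\tau_w\Lambda)\,\hat G'^*,\tag{14}$$

where $\hat G'$ is the standard Gaussian tensor at $w$, read as a map into the leg $v$. At the root, $\tau_o$ has rank one.

### D.1 Area law

Let $p\le1/2$. At height $h$ above the leaves, $\mathcal P_{h+1}\le\mathcal P_h-\mathcal P_h^2/2$ and $\mathcal P_0=1$. So $1/\mathcal P_{h+1}\ge1/\mathcal P_h+1/2$, and $\mathcal P_h\le2/(h+2)$. By (11), the quantity $a_h=\mathbb E\,\Theta(\rho_v)$ is at most $160/(h+2)$.

Put $t_h=\mathbb E\,\Theta(\Lambda\tau_v\Lambda)$. Equation (14) and Lemmas B1 and B2 give $t_h\le p(a_h+t_{h+1})$, with $t_n=0$. Hence $t_h\le160/(h+2)$. Applying the same lemmas to the unweighted matrix $\hat G'$ gives

$$\mathbb E\,\Theta(\tau_v)\le a_h+t_{h+1}\le320/(h+2).$$

Normalize $\rho=\bar\rho_v$ and $\tau=\tau_v$ to trace one, and let $\sigma$ be the Schmidt spectrum. Let $E_2$ denote the second elementary symmetric function of the eigenvalues. At trace one, $\epsilon/2\le E_2\le\epsilon$.

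The Frobenius norm is submultiplicative on second exterior powers, so $E_2(\rho^{1/2}\tau\rho^{1/2})\le E_2(\rho)E_2(\tau)$. Also $\operatorname{tr}\rho\tau\ge\chi^{-2}|\langle u,u'\rangle|^2$, where $u,u'$ are leading unit eigenvectors of $\rho,\tau$. Thus

$$\epsilon(\sigma)\le2\chi^4\,\epsilon(\rho)\,\epsilon(\tau)\,|\langle u,u'\rangle|^{-4}.$$

By (14), the law of $\tau$ is invariant under unitary conjugation. Given both spectra, $u'$ may therefore be taken uniform and independent of $u$. Hence $\mathbb P(|\langle u,u'\rangle|^2<t)\le Ct^{2r}$, and

$$\mathbb P\big(\epsilon(\sigma)>y\mid\text{spectra}\big)\le C\big(\epsilon(\rho)\epsilon(\tau)/y\big)^r .$$

In dimension $\chi$, the entropy of $\sigma$ is at most $C\epsilon(\sigma)^{3/4}$. Since $r<3/4$, integrating the tail bound gives

$$\mathbb E\,S(\text{leaves below }v)\le C\,\mathbb E\,\epsilon(\rho)^r\;\mathbb E\,\epsilon(\tau)^r\le\frac{C'}{(h+2)^2}.$$

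A single leaf has entropy at most $\log2$. Every interval is a disjoint union of complete subtrees, with at most two of each height. Subadditivity of the entropy and summation over $h$ prove part (a). ∎

### D.2 Logarithmic law

The set $A=\{0,\dots,\ell-1\}$ is a union of at most $1+\log_2\ell$ complete subtrees. Each has entropy at most $\log\chi$, which gives the upper bound.

For the lower bound, follow the path from the root to leaf $\ell$. At a digit $1$ of $\ell$, the side subtree lies in $A$. At a digit $0$, it lies in $A^c$. The $i$-th occurrence of $01$ thus gives a vertex $w$ and its child $u$ on the path, with side subtrees $B_i\subset A^c$ and $A_i\subset A$, respectively. All these sets are disjoint. Put

$$J_i=S(A_i)+S(B_i)-2S(A_iB_i)=-S(A_i|B_i)-S(B_i|A_i).$$

Let $A'$ and $B'$ be the unions of the $A_i$ and of the $B_i$ over the indices with $J_i>0$. Purity of $\Psi$ and strong subadditivity [14] give

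$$2S(A)=I(A:A^c)\ge I(A':B')\ge-S(A'|B')-S(B'|A')\ge\sum_i(J_i)_+ .$$

It remains to bound $\mathbb E(J_i)_+$ below by a positive constant.

Consider four matrices, each normalized to trace one: the two side matrices $\rho$, the matrix $\rho$ entering $u$ along the path, and $\tau_w$. Up to isometries on the four corresponding sets of leaves, $\Psi$ is the contraction of their square roots with $G_u$ and $G_w$. So $J_i$ is a function of these six independent objects. It is continuous wherever the contraction is nonzero.

Since $2p>1$, Theorem 2(b) gives $\eta_0>0$ such that both side matrices have $\epsilon\ge\eta_0$ with probability at least $1/4$, whatever their heights. The quadruples with this property form a compact set $\mathcal K$. Only finitely many combinations of dimensions occur.

Fix a quadruple in $\mathcal K$. Choose $G_u$ to contract the path input with its leading eigenvector and to pass the side input through injectively. Choose $G_w$ to be the product of an output vector not annihilated by the environment and a bilinear form in its two inputs.

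Both side matrices have rank at least two. The bilinear form can therefore be chosen so that $A_iB_i$ is in a pure entangled state, in product with all other leaves. For these tensors, $J_i=2S(A_i)>0$.

The Gaussian tensors have full support, so the conditional expectation of $(J_i)_+$ is positive at every point of $\mathcal K$. The contraction is a nonzero polynomial in the tensors, and so is almost surely nonzero. By Fatou's lemma, the conditional expectation is lower semicontinuous on $\mathcal K$. It therefore has a positive minimum, which proves part (b). ∎

## Appendix E. Details of calculations

For a standard Gaussian matrix, $W=|c_{2\perp}|^2/|c_1|^2$. This is a ratio of independent Gamma variables with shapes $2r(\chi-1)$ and $2r\chi$. With $\alpha=r(2\chi-1)$, it follows that

$$p=\frac{\Gamma(\alpha)^2}{\Gamma(\alpha-r)\,\Gamma(\alpha+r)},$$

which is (3). The second difference of $\log\Gamma$ decreases with $\alpha$ and equals $r^2/\alpha+O(\alpha^{-2})$. This gives the monotonicity and the asymptotics of $b_c$.

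For $\chi=2$ and $\Lambda=\operatorname{diag}(1,\gamma)$, write the first column of $\hat G$ as $Ru$ with $|u|=1$. Then

$$W=\frac{\gamma^2|z|^2}{R^2\,\omega^2},\qquad\omega=|u_1|^2+\gamma^2|u_2|^2,$$

where $z$, $R$ and $u$ are independent. In the real case, $\mathbb E\,\omega^{-1/2}=1/\operatorname{AGM}(1,\gamma)$. In the complex case, $|u_1|^2$ is uniform on $[0,1]$, so $\mathbb E\,\omega^{-1}=2\log(1/\gamma)/(1-\gamma^2)$. This proves (4).

Finally, take real entries and $\Lambda=\operatorname{diag}(1,\gamma,\gamma^2)$. Define $R,\omega,z$ as above from the first two rows. Then $|c_1\wedge c_2|\ge\gamma R|z|$. Since $\omega\ge\gamma^2$, we also have $|c_1|\le\sqrt\omega\,(R+\gamma|z_3|)$, with $z_3$ an independent standard Gaussian. Using $1/(1+t)\ge1-t$, we obtain

$$p\ge p^{\mathbb R}(\gamma)\Big(1-\gamma\,\mathbb E|z_3|\,\frac{\mathbb E R^{-3/2}}{\mathbb E R^{-1/2}}\Big)\ge p^{\mathbb R}(\gamma)\,(1-1.67\gamma),$$

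because $\mathbb E R^s=2^{s/2}\Gamma(1+s/2)$. At $\gamma=0.1$, equation (4) gives $p^{\mathbb R}>0.63$, so $p>0.52$.

## References

1. H. Jaeger, *The "echo state" approach to analysing and training recurrent neural networks*, GMD Report 148 (2001).
2. Sato et al., matrix product state reservoir computing (2025), as described in [3].
3. D. Sasaki, C.-C. Chen and T. Sogabe, *Tree Tensor Network Reservoir Computing: Hierarchical Ensemble with Invariant Phase Boundaries*, arXiv:2607.24127 (2026).
4. J. Lopez-Piqueres, B. Ware and R. Vasseur, *Mean-field entanglement transitions in random tree tensor networks*, arXiv:2003.01138 (2020).
5. A. Nahum, S. Roy, B. Skinner and J. Ruhman, *Measurement and entanglement phase transitions in all-to-all quantum circuits, on quantum trees, and in Landau-Ginsburg theory*, PRX Quantum **2**, 010352 (2021).
6. B. Derrida and H. Spohn, *Polymers on disordered trees, spin glasses, and traveling waves*, J. Stat. Phys. **51**, 817 (1988).
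7. X. Feng, B. Skinner and A. Nahum, *Measurement-induced phase transitions on dynamical quantum trees*, PRX Quantum **4**, 030333 (2023).
8. V. Ravindranath, Y. Han and X. Chen, *Entanglement transitions in noisy quantum circuits on trees*, arXiv:2503.05027 (2025).
9. R. Lyons and R. Pemantle, *Random walk in a random environment and first-passage percolation on trees*, Ann. Probab. **20**, 125 (1992).
10. W. Evans, C. Kenyon, Y. Peres and L. J. Schulman, *Broadcasting on trees and the Ising model*, Ann. Appl. Probab. **10**, 410 (2000).
11. Y. Polyanskiy and Y. Wu, *Application of the information-percolation method to reconstruction problems on graphs*, Math. Stat. Learn. **2**, 1 (2020).
12. R. Lyons, *Random walks and percolation on trees*, Ann. Probab. **18**, 931 (1990).
13. S. Helgason, *Groups and Geometric Analysis*, Academic Press (1984).
14. E. H. Lieb and M. B. Ruskai, *Proof of the strong subadditivity of quantum-mechanical entropy*, J. Math. Phys. **14**, 1938 (1973).
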